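\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,array}
\usepackage[round]{natbib}
\usepackage{parskip}

\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\tA}{\widetilde{A}}
\newcommand{\tD}{\widetilde{\Delta}}
\newcolumntype{P}[1]{>{\raggedright\arraybackslash}p{#1}}

\newtheorem{theorem}{Theorem}
\newtheorem{defi}{Definition}
\newtheorem{propo}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{assum}{Assumption}

\title{A Short Proof of Optimal Scaling Beyond Metropolis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Diffusion limits are the usual justification for tuning a random walk Markov chain Monte Carlo algorithm to a fixed acceptance rate. Agrawal, Vats, {\L}atuszy\'nski and Roberts extended the classical Langevin limit from the Metropolis-Hastings rule to a class of acceptance functions containing Barker's. We give a short, self-contained proof of their theorem. The accept-reject decisions are coupled with independent ones, so that the noise becomes an ordinary random walk. The drift is identified by Bessel's inequality and the exchangeability of the coordinates. The proof uses no generator, tightness estimate or martingale central limit theorem, and it never differentiates an acceptance probability. A brief addition shows that the theorem holds for every Borel balancing function.
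\end{abstract}

\section{Introduction}
\label{sec:intro}

An accept-reject Markov chain Monte Carlo (MCMC) algorithm is specified by a proposal distribution and an acceptance rule. The usual rule is Metropolis-Hastings (MH), but that of \citet{barker1965} can sometimes be implemented when MH cannot \citep{goncalves2017}. With either rule, performance depends on the size of the proposed steps.

For MH with Gaussian random walk proposals and a $d$-dimensional product target, \citet{roberts1997} showed that one coordinate of the chain, run $d$ times faster, converges to a Langevin diffusion. Maximizing the speed of the diffusion gives the acceptance rate $0.234$. \citet{agrawal2021} obtained the corresponding limit for a general class of acceptance functions, and with it the rate $0.158$ for Barker's rule. Their Theorem~1 is the subject of this paper.

Both of these works argue by convergence of generators. For MH, limits of this kind have also been proved through martingale problems \citep{jourdain2015,durmus2017}, Dirichlet forms \citep{zanella2017} and continuity of the It\^o map \citep{mattingly2012}. Shorter arguments are available if one asks only for the limiting acceptance rate and squared jumping distance \citep{sherlock2009,dobson2026}, since these do not require the drift.

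The drift is the delicate part. A coordinate moves by steps of order $d^{-1/2}$, and the mean of a step must be found to accuracy $o(d^{-1})$. The acceptance probability is easily approximated to within $o(1)$, but used directly this gives the mean only to within $o(d^{-1/2})$. The customary remedy is a finer expansion that isolates the effect of the chosen coordinate on the acceptance probability.

We show that the crude approximation is enough. By Bessel's inequality, the bound $o(d^{-1/2})$ holds for the Euclidean norm of the error in the \emph{whole vector} of $d$ means. By symmetry, the coordinates share this error equally in mean square, so each carries $o(d^{-1})$. We may therefore use an approximation that ignores the first coordinate altogether. The approximate steps of that coordinate are then independent and identically distributed (iid), and Donsker's theorem applies to them.

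The closest earlier proof is that of \citet{mattingly2012}, for MH on targets with a Gaussian reference measure. From it we take the final step, in which the chain is written as a continuous function of its noise. Comparing the acceptance indicator with a state-independent Bernoulli variable is a familiar idea \citep[see][]{pillai2012}. Our coupling shares a uniform variable and the component of the proposal along the gradient, as \citet{papp2022} do to couple two chains. The Gaussian identity in Lemma~\ref{lem:ideal} is Proposition~1 of \citet{agrawal2021}, and is proved again here. Bessel's inequality and symmetry are a standard way to bound the linear Fourier coefficients of a symmetric Boolean function \citep[Chapter~2]{odonnell2014}. We are not aware of their earlier use in optimal scaling.

Section~\ref{sec:acc} recalls the acceptance functions. Section~\ref{sec:main} states the results and compares the proof with earlier ones, and Section~\ref{sec:conc} discusses its scope. The proofs follow as appendices, with the whole proof of the main theorem in Appendix~\ref{sec:proof}.

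\section{Class of acceptance functions}
\label{sec:acc}

Let $\pi$ be a positive target density. From a state $x$, the algorithm draws $y$ from a symmetric proposal. It moves to $y$ with probability $\alpha(x,y)$ and otherwise stays at $x$. The following class is that of \citet{agrawal2021}.

\begin{defi}
\label{def:A}
An acceptance function $\alpha$ belongs to $\mathcal{A}$ if there is a \emph{balancing function} $g_\alpha:[0,\infty)\to[0,1]$ for which
\begin{align}
&\alpha(x,y)=g_\alpha\big(\pi(y)/\pi(x)\big), \label{eq:ratio}\\
&g_\alpha(z)=z\,g_\alpha(1/z)\quad\text{for } z>0, \label{eq:balance}\\
&b\mapsto g_\alpha(e^b)\ \text{ is Lipschitz on }\R. \label{eq:lip}
\end{align}
\end{defi}

Conditions \eqref{eq:ratio} and \eqref{eq:balance} give $\pi(x)\alpha(x,y)=\pi(y)\alpha(y,x)$, so the chain leaves $\pi$ invariant. The choices $1\wedge z$, $(1-\epsilon)(1\wedge z)$ and $z/(1+z)$ for $g_\alpha(z)$ give the MH, Lazy-MH and Barker rules.

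\section{Main theorem}
\label{sec:main}

For a density $f$ on $\R$ and $d\ge2$, the target is $\pi_d(\bs{x})=\prod_{i=1}^d f(x_i)$.

\begin{assum}
\label{assum:f}
The density $f$ is positive and twice continuously differentiable, $f'/f$ is Lipschitz, and $\E_f[(f'/f)^8]$ and $\E_f[(f''/f)^4]$ are finite.
\end{assum}

Put $I=\E_f[(f'/f)^2]$. This is finite, and it is positive because $f$ is not constant. Fix $l>0$. Let $\{\bs{X}^d_n,\,n\ge0\}$ be the chain with target $\pi_d$, acceptance function $\alpha$ and proposal $N(\bs{x},\sigma_d^2\mathbf{I}_d)$, where $\sigma_d^2=l^2/(d-1)$. Its accelerated first coordinate is
\[
U^d_t=X^d_{[dt],1},\qquad t\ge0,
\]
where $[\,\cdot\,]$ is the integer part. We write $\Rightarrow$ for weak convergence in the Skorokhod space $D[0,\infty)$ as $d\to\infty$.

\begin{theorem}[\citealp{agrawal2021}]
\label{thm:main}
Suppose that $\alpha\in\mathcal{A}$, Assumption~\ref{assum:f} holds, and $\bs{X}^d_0\sim\pi_d$ for every $d$. Define
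\begin{equation}
\label{eq:M}
M_\alpha(l)=\int_\R g_\alpha(e^b)\,\frac{1}{\sqrt{2\pi l^2I}}\exp\left\{-\frac{(b+l^2I/2)^2}{2l^2I}\right\}db,
\qquad h_\alpha(l)=l^2M_\alpha(l).
\end{equation}
Then $U^d\Rightarrow U$, where
\begin{equation}
\label{eq:sde}
dU_t=h_\alpha(l)^{1/2}\,dB_t+h_\alpha(l)\frac{f'(U_t)}{2f(U_t)}\,dt,
\end{equation}
$U_0\sim f$, and $B$ is a standard Brownian motion independent of $U_0$.
\end{theorem}

The tuning rules rest on the following corollary.

\begin{corollary}[\citealp{agrawal2021}]
\label{cor:rate}
With the hypotheses of Theorem~\ref{thm:main}, the stationary acceptance rate tends to $M_\alpha(l)$. In particular, at a maximizer $l^*$ of $h_\alpha$ it tends to $M_\alpha(l^*)$.
\end{corollary}

Our proof uses \eqref{eq:lip} in one line, and a short argument can replace that line.

\begin{theorem}
\label{thm:borel}
Theorem~\ref{thm:main} and Corollary~\ref{cor:rate} remain true if \eqref{eq:lip} is weakened to Borel measurability of $g_\alpha$, and Assumption~\ref{assum:f} is weakened to the requirement that $f$ be positive and differentiable with $f'/f$ Lipschitz.
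\end{theorem}

\begin{remark}
For MH, relaxations of this kind on $f$ are known \citep{zanella2017,negrea2019}. The point of Theorem~\ref{thm:borel} is that the acceptance function needs no regularity. For instance, it covers $g_\alpha(z)=(1\wedge z)\,\mathbf{1}\{1/2\le z\le2\}$.
\end{remark}

\subsection{Comparison with earlier proofs}

Table~\ref{tab:compare} lists what each method needs for its two tasks. Among the works in the table, only \citet{agrawal2021} state the limit for the class $\mathcal{A}$. Several of the others treat targets or initial laws that Theorem~\ref{thm:main} does not cover.

\begin{table}[htbp]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|P{4.3cm}|P{4.9cm}|P{5.5cm}|}
\hline
Method & Finding the drift & Passing to the limit\\
\hline
Generators \citep{roberts1997,agrawal2021} & Expansion of the averaged acceptance probability in one coordinate & Sets of good states, a core, and the convergence theory of \citet{ethier1986}\\
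\hline
Martingale problem \citep{jourdain2015,durmus2017} & Expansion in one coordinate, with Gaussian formulae for $1\wedge e^b$ & Tightness, identification of limit points, uniqueness\\
\hline
Dirichlet forms \citep{zanella2017} & Replaced by a proof of Mosco convergence & Quasi-regular forms and capacity bounds\\
\hline
It\^o map \citep{mattingly2012} & Gaussian approximation, one coordinate at a time & Covariance estimates, a martingale invariance principle joint with the initial state, Gronwall\\
\hline
Appendix~\ref{sec:proof} & Bessel and symmetry & Donsker, Doob, Gronwall\\
\hline
\end{tabular}
\caption{Ingredients of proofs of the diffusion limit.}
\label{tab:compare}
\end{table}

In Appendix~\ref{sec:proof}, one approximation (Lemma~\ref{lem:couple}) serves for the drift, the noise and the acceptance rate, and no rate of convergence is needed in it. The only limit theorems quoted are those of a first course on weak convergence: the law of large numbers and Donsker's theorem for iid variables, Slutsky's lemma and the continuous mapping theorem.

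\begin{remark}
The argument also avoids two points in the proof of Lemma~4 of \citet{agrawal2021}. That proof uses a bound on $(\log f)'''$, which Assumption~\ref{assum:f} does not provide. It also combines an $o(1)$ error in the acceptance probability with a bound on $d\,|\E[V(Y_1)-V(x_1)]|$, where $V$ is a test function and $Y_1$ is the proposed first coordinate. Since the error depends on $Y_1$, a direct estimate involves $d\,\E|V(Y_1)-V(x_1)|$ instead, which has order $\sqrt d$. Proposition~\ref{prop:drift} gains exactly this factor.
\end{remark}

\section{Conclusions}
\label{sec:conc}

Theorem~\ref{thm:main} follows from the Gaussian approximation of the log acceptance ratio, which is already needed to find the limiting acceptance rate. The acceptance function enters the limit only through the constant $M_\alpha(l)$ and the symmetry \eqref{eq:balance}, which explains why its smoothness is immaterial.

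The proof does use stationarity, exchangeability, Gaussian proposals and the Lipschitz continuity of $f'/f$. As written, it therefore does not replace the work of \citet{jourdain2015} on the transient phase, or that of \citet{durmus2017} on non-smooth targets.

\appendix

\section{Proof of Theorem \ref{thm:main}}
\label{sec:proof}

Write $w=\log f$, and let $L$ be a Lipschitz constant of $w'$. Abbreviate
\[
\sigma=\sigma_d,\quad \theta=l^2I,\quad \phi(b)=g_\alpha(e^b),\quad M=M_\alpha(l),\quad h=l^2M,\quad \beta=hw'/2,
\]
and note that $d\sigma^2\to l^2$. The Euclidean norm is $|\cdot|$, and $\|Y\|=(\E|Y|^2)^{1/2}$ for a random variable or vector $Y$. We omit the superscript $d$ from the chain.

Take $\bs{X}_0\sim\pi_d$, $\bs{\xi}_n\sim N(\bs{0},\mathbf{I}_d)$ and $\eta_n\sim\mathrm{Unif}(0,1)$ for $n\ge0$, all independent. The chain can be realized as $\bs{X}_{n+1}=\bs{X}_n+\sigma\bs{\xi}_nA_n$, where
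\[
A_n=\mathbf{1}\{\eta_n\le\phi(\Delta_n)\},\qquad
\Delta_n=\log\pi_d(\bs{X}_n+\sigma\bs{\xi}_n)-\log\pi_d(\bs{X}_n).
\]
Let $\bs{v}_n=\sigma\nabla\log\pi_d(\bs{X}_n)$, so that $v_{n,i}=\sigma w'(X_{n,i})$. Set its first coordinate to zero and write
\[
(0,v_{n,2},\dots,v_{n,d})=\rho_n\bs{e}_n,\qquad \rho_n\ge0,\quad|\bs{e}_n|=1,
\]
taking $\bs{e}_n=(0,1,0,\dots,0)$ if $\rho_n=0$. We compare $A_n$ with a second decision, which does not affect the chain:
\[
\tA_n=\mathbf{1}\{\eta_n\le\phi(\tD_n)\},\qquad
\tD_n=\sqrt\theta\,N_n-\theta/2,\qquad N_n=\bs{e}_n\cdot\bs{\xi}_n.
\]

Let $\F_n$ be generated by $\bs{X}_0$ and $(\bs{\xi}_k,\eta_k)_{k<n}$. The unit vector $\bs{e}_n$ is $\F_n$-measurable and orthogonal to the first axis. So, given $\F_n$, the variables $\xi_{n,1}$, $N_n$ and $\eta_n$ are independent, with laws $N(0,1)$, $N(0,1)$ and $\mathrm{Unif}(0,1)$. They are also $\F_{n+1}$-measurable, and $\E[\tA_n]=M$ by \eqref{eq:M}. Consequently,
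\begin{equation}
\label{eq:iid}
\begin{gathered}
\text{the variables }\xi_{n,1}\tA_n,\ n\ge0,\text{ are iid and independent of }\bs{X}_0,\\
\text{with mean }0,\text{ variance }M,\text{ and a law that does not depend on }d.
\end{gathered}
\end{equation}

By stationarity, the law of $(\bs{X}_n,\bs{\xi}_n,\eta_n)$ is the same for all $n$. The next three statements concern a single step, so we drop the index $n$ in them, and $X_i,\xi_i$ denote coordinates.

\begin{lemma}
\label{lem:couple}
As $d\to\infty$, both $\delta_d:=\|\bs{v}-\sqrt\theta\,\bs{e}\|$ and $p_d:=\Pro(A\ne\tA)$ tend to $0$.
\end{lemma}

\begin{proof}
By the law of large numbers, $\rho^2=\frac{l^2}{d-1}\sum_{i=2}^dw'(X_i)^2\to\theta$ in $L^1$. Hence
\[
\delta_d^2=\sigma^2I+\E\big[(\rho-\sqrt\theta)^2\big]\le\sigma^2I+\E|\rho^2-\theta|\to0.
\]
Define $r_i$ by $w(X_i+\sigma\xi_i)-w(X_i)=\sigma w'(X_i)\xi_i+\sigma^2r_i$. Then
\begin{equation}
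\label{eq:taylor}
\Delta-\tD=(\bs{v}-\sqrt\theta\,\bs{e})\cdot\bs{\xi}+\Big(\sigma^2\sum_{i=1}^dr_i+\frac\theta2\Big).
\end{equation}
The first term has norm $\delta_d$, because $\bs{\xi}$ is independent of $\bs{X}$. The $r_i$ are iid with $|r_i|\le L\xi_i^2/2$, so the second term has variance at most $3L^2d\sigma^4/4\to0$. Its mean also tends to $0$, since Taylor's theorem and dominated convergence give
\[
2\,\E[r_1]\to\E_f[w'']=\int_\R f''(x)\,dx-I=-I.
\]
For the last equality, $f'=w'f$ and $f''=(w''+w'^2)f$ are both integrable, so $f'$ has limits at $\pm\infty$ and these limits are $0$. Thus $\|\Delta-\tD\|\to0$. The two decisions use the same uniform variable, so $p_d=\E|\phi(\Delta)-\phi(\tD)|$, which tends to $0$ by \eqref{eq:lip}.
\end{proof}

\begin{lemma}
\label{lem:ideal}
$\E[\bs{\xi}\tA\mid\bs{X}]=\frac M2\sqrt\theta\,\bs{e}$.
\end{lemma}

\begin{proof}
The density of $\tD$ is proportional to $e^{-b/2}e^{-b^2/(2\theta)}$, and $\phi(b)e^{-b/2}$ is even by \eqref{eq:balance}. Hence $\E[\tD\phi(\tD)]=0$, which is the same as $\E[N\tA]=M\sqrt\theta/2$. The pair $(N,\eta)$ determines $\tA$ and is independent of $\bs{X}$. Given $\bs{X}$, the vector $\bs{\xi}-N\bs{e}$ is centred and independent of this pair. Therefore $\E[\bs{\xi}\tA\mid\bs{X}]=\E[N\tA]\,\bs{e}$.
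\end{proof}

We come to the main step. The drift of the accelerated first coordinate is
\[
\beta_d(\bs{X})=d\sigma\,\E[\xi_1A\mid\bs{X}].
\]

\begin{propo}
\label{prop:drift}
As $d\to\infty$, $\varepsilon_d:=\|\beta_d(\bs{X})-\beta(X_1)\|\to0$.
\end{propo}

\begin{proof}
Let $\bs{R}=\E[\bs{\xi}A\mid\bs{X}]-\frac M2\bs{v}$. By Lemma~\ref{lem:ideal},
\[
\bs{R}=\E[\bs{\xi}(A-\tA)\mid\bs{X}]+\tfrac M2\big(\sqrt\theta\,\bs{e}-\bs{v}\big).
\]
Given $\bs{X}$, the variables $\xi_1,\dots,\xi_d$ are orthonormal in $L^2$, so Bessel's inequality gives
\[
\sum_{i=1}^d\big(\E[\xi_i(A-\tA)\mid\bs{X}]\big)^2\le\E[(A-\tA)^2\mid\bs{X}].
\]
The right side has expectation $p_d$. Hence $\|\bs{R}\|\le\sqrt{p_d}+\delta_d/2\to0$ by Lemma~\ref{lem:couple}.

The definition of $\bs{R}$ involves neither $\bs{e}$ nor $\tA$, and it treats all coordinates alike. Indeed, $\pi_d$ and the law of $\bs{\xi}$ are invariant under permutations, so permuting the coordinates of $\bs{X}$ permutes those of $\bs{R}$. As $\bs{X}$ is exchangeable, $R_1,\dots,R_d$ have the same law, and
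\[
\|R_1\|=\|\bs{R}\|/\sqrt d.
\]
Finally, $\beta_d(\bs{X})=d\sigma R_1+\frac M2d\sigma^2w'(X_1)$, so
\[
\varepsilon_d\le\sigma\sqrt d\,\|\bs{R}\|+\tfrac M2\,|d\sigma^2-l^2|\sqrt I\to0.\qedhere
\]
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:main}]
Split each step of the first coordinate as
\[
X_{n+1,1}-X_{n,1}=\sigma\xi_{n,1}\tA_n+D_n,\qquad D_n=\sigma\xi_{n,1}(A_n-\tA_n).
\]
The first part has mean zero given $\F_n$, so $\E[D_n\mid\F_n]=\beta_d(\bs{X}_n)/d$. Also $\E[D_n^2]\le\sigma^2\sqrt{3p_d}$ by the Cauchy--Schwarz inequality. Summing over the steps,
\begin{equation}
\label{eq:integral}
U^d_t=W^d_t+\mathcal{E}^d_t+\int_0^t\beta(U^d_s)\,ds,
\qquad W^d_t=X_{0,1}+\sigma\sum_{n<[dt]}\xi_{n,1}\tA_n,
\end{equation}
where
\[
\mathcal{E}^d_t=\sum_{n<[dt]}\big(D_n-\E[D_n\mid\F_n]\big)
+\frac1d\sum_{n<[dt]}\big(\beta_d(\bs{X}_n)-\beta(X_{n,1})\big)
-\Big(t-\frac{[dt]}d\Big)\beta(X_{[dt],1}).
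\]
Fix $T>0$. Apply Doob's $L^2$ inequality to the first sum, which is a martingale, and the triangle inequality to the second. For $t\le T$, bound the square of the last term by $d^{-2}\sum_{n\le dT}\beta(X_{n,1})^2$. By stationarity, Lemma~\ref{lem:couple} and Proposition~\ref{prop:drift},
\begin{equation}
\label{eq:error}
\Big\|\sup_{t\le T}|\mathcal{E}^d_t|\Big\|
\le2\sigma\sqrt{dT}\,(3p_d)^{1/4}+T\varepsilon_d+\frac{\sqrt{dT+1}}{d}\cdot\frac{h\sqrt I}{2}\to0.
\end{equation}

Donsker's theorem states that $d^{-1/2}\sum_{n<[dt]}\zeta_n\Rightarrow\sqrt M\,B_t$, as processes, for iid centred variables $\zeta_n$ of variance $M\in[0,\infty)$ \citep[Sections~14 and~16]{billingsley1999}. By \eqref{eq:iid}, it gives $W^d\Rightarrow W:=U_0+\sqrt h\,B$, with $U_0\sim f$ independent of $B$. By \eqref{eq:error} and Slutsky's lemma, $W^d+\mathcal{E}^d\Rightarrow W$ as well.

Since $\beta$ is Lipschitz, the equation $u_t=y_t+\int_0^t\beta(u_s)\,ds$ has a unique solution $u=\Theta(y)\in D[0,\infty)$ for each $y\in D[0,\infty)$. The solution is the limit of the Picard iterates, so $\Theta$ is measurable. Gronwall's inequality gives
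\[
\sup_{t\le T}|\Theta(y)_t-\Theta(\bar y)_t|\le e^{hLT/2}\sup_{t\le T}|y_t-\bar y_t|.
\]
Skorokhod convergence to a continuous path is the same as locally uniform convergence, so $\Theta$ is continuous at every continuous path. Now \eqref{eq:integral} and the continuous mapping theorem yield
\[
U^d=\Theta(W^d+\mathcal{E}^d)\Rightarrow\Theta(W),
\]
and $\Theta(W)$ is the solution of \eqref{eq:sde}.
\end{proof}

\section{Proof of Corollary \ref{cor:rate}}
\label{sec:cor}

The stationary acceptance rate is $\E[A]$, and $|\E[A]-M|=|\E[A-\tA]|\le p_d\to0$ by Lemma~\ref{lem:couple}.\qed

\section{Proof of Theorem \ref{thm:borel}}
\label{sec:borel}

Outside Lemma~\ref{lem:couple}, the only regularity used in Appendices~\ref{sec:proof} and~\ref{sec:cor} is that $w'$ is Lipschitz, $0<I<\infty$ and $\phi$ is measurable. It is therefore enough to show that $I<\infty$ and that Lemma~\ref{lem:couple} still holds. We keep the one-step notation.

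\emph{The target.} Exponentiate the inequality $w(x+t)\ge w(x)+tw'(x)-Lt^2/2$ and integrate over $x$. This gives the known sub-Gaussian bound $\E_f[e^{tw'}]\le e^{Lt^2/2}$ for all real $t$, so $I<\infty$. The Lipschitz function $w'$ is differentiable almost everywhere, with $|w''|\le L$. We still have $|r_1|\le L\xi_1^2/2$, and $r_1\to w''(X_1)\xi_1^2/2$ as $\sigma\to0$ whenever $w''(X_1)$ exists. Moreover, $f'=w'f$ is locally absolutely continuous, so $\int f''=0$ as before. The proof of Lemma~\ref{lem:couple} thus still gives $\delta_d\to0$ and $\|\Delta-\tD\|\to0$.

\emph{The acceptance function.} It remains to show that $p_d=\E|\phi(\Delta)-\phi(\tD)|\to0$ for Borel $\phi$. The event
\[
G_d=\big\{\rho-L\sigma^2|\bs{\xi}|\ge\sqrt\theta/2\big\}
\]
has probability tending to $1$, because $\|\rho-\sqrt\theta\|\le\delta_d$ and $\sigma^2\|\bs{\xi}\|=\sigma^2\sqrt d\to0$. Condition on $\bs{X}$ and $\bs{\xi}-N\bs{e}$. Then $N$ is still standard normal, and $G_d$ restricts $N$ to a possibly empty interval, since $|\bs{\xi}|^2=N^2+|\bs{\xi}-N\bs{e}|^2$. As $\nabla\log\pi_d$ is $L$-Lipschitz and $\bs{e}\cdot\bs{v}=\rho$, on this interval
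\[
\frac{\partial\Delta}{\partial N}=\sigma\,\bs{e}\cdot\nabla\log\pi_d(\bs{X}+\sigma\bs{\xi})\ge\rho-L\sigma^2|\bs{\xi}|\ge\frac{\sqrt\theta}{2}.
\]
The standard normal density is less than $1/2$. A change of variables therefore shows that, for Borel $\psi\ge0$, both $\E[\psi(\Delta)\mathbf{1}_{G_d}]$ and $\E[\psi(\tD)]$ are at most $\theta^{-1/2}\int_\R\psi$.

Given $\epsilon>0$, Lusin's theorem provides a continuous $\phi_\epsilon:\R\to[0,1]$ with $\int_\R|\phi-\phi_\epsilon|\le\epsilon$. Taking $\psi=|\phi-\phi_\epsilon|$,
\[
p_d\le\E|\phi_\epsilon(\Delta)-\phi_\epsilon(\tD)|+\Pro(G_d^c)+2\epsilon/\sqrt\theta.
\]
The first term tends to $0$, because $\phi_\epsilon$ is bounded and continuous, $\|\Delta-\tD\|\to0$, and the law of $\tD$ does not depend on $d$. Letting $d\to\infty$ and then $\epsilon\to0$ gives $p_d\to0$.\qed

\begin{thebibliography}{99}

\bibitem[Agrawal et~al.(2021)]{agrawal2021}
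Agrawal, S., Vats, D., {\L}atuszy\'nski, K., and Roberts, G.~O. (2021).
Optimal scaling of MCMC beyond Metropolis.
{\em arXiv:2104.02020}.

\bibitem[Barker(1965)]{barker1965}
Barker, A.~A. (1965).
Monte Carlo calculations of the radial distribution functions for a proton-electron plasma.
{\em Australian Journal of Physics}, 18(2):119--134.

\bibitem[Billingsley(1999)]{billingsley1999}
Billingsley, P. (1999).
{\em Convergence of Probability Measures}, second edition. Wiley.

\bibitem[Dobson et~al.(2026)]{dobson2026}
Dobson, P., Sanz-Serna, J.~M., and Zygalakis, K.~C. (2026).
Optimal scaling of MCMC algorithms: the Hamiltonian approach.
{\em arXiv:2607.00586}.

\bibitem[Durmus et~al.(2017)]{durmus2017}
Durmus, A., Le~Corff, S., Moulines, E., and Roberts, G.~O. (2017).
Optimal scaling of the random walk Metropolis algorithm under $L^p$ mean differentiability.
{\em Journal of Applied Probability}, 54(4):1233--1260.

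\bibitem[Ethier and Kurtz(1986)]{ethier1986}
Ethier, S.~N. and Kurtz, T.~G. (1986).
{\em Markov Processes: Characterization and Convergence}. Wiley.

\bibitem[Gon{\c{c}}alves et~al.(2017)]{goncalves2017}
Gon{\c{c}}alves, F.~B., {\L}atuszy\'nski, K., and Roberts, G.~O. (2017).
Barker's algorithm for Bayesian inference with intractable likelihoods.
{\em Brazilian Journal of Probability and Statistics}, 31(4):732--745.

\bibitem[Jourdain et~al.(2015)]{jourdain2015}
Jourdain, B., Leli\`evre, T., and Miasojedow, B. (2015).
Optimal scaling for the transient phase of the random walk Metropolis algorithm: The mean-field limit.
{\em The Annals of Applied Probability}, 25(4):2263--2300.

\bibitem[Mattingly et~al.(2012)]{mattingly2012}
Mattingly, J.~C., Pillai, N.~S., and Stuart, A.~M. (2012).
Diffusion limits of the random walk Metropolis algorithm in high dimensions.
{\em The Annals of Applied Probability}, 22(3):881--930.

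\bibitem[Negrea(2019)]{negrea2019}
Negrea, J. (2019).
Optimal scaling and shaping of random walk Metropolis via diffusion limits of block-i.i.d.\ targets.
{\em arXiv:1902.06603}.

\bibitem[O'Donnell(2014)]{odonnell2014}
O'Donnell, R. (2014).
{\em Analysis of Boolean Functions}. Cambridge University Press.

\bibitem[Papp and Sherlock(2022)]{papp2022}
Papp, T.~P. and Sherlock, C. (2022).
Scalable couplings for the random walk Metropolis algorithm.
{\em arXiv:2211.12585}.

\bibitem[Pillai et~al.(2012)]{pillai2012}
Pillai, N.~S., Stuart, A.~M., and Thi\'ery, A.~H. (2012).
Optimal scaling and diffusion limits for the Langevin algorithm in high dimensions.
{\em The Annals of Applied Probability}, 22(6):2320--2356.

\bibitem[Roberts et~al.(1997)]{roberts1997}
Roberts, G.~O., Gelman, A., and Gilks, W.~R. (1997).
Weak convergence and optimal scaling of random walk Metropolis algorithms.
{\em The Annals of Applied Probability}, 7(1):110--120.

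\bibitem[Sherlock and Roberts(2009)]{sherlock2009}
Sherlock, C. and Roberts, G.~O. (2009).
Optimal scaling of the random walk Metropolis on elliptically symmetric unimodal targets.
{\em Bernoulli}, 15(3):774--798.

\bibitem[Zanella et~al.(2017)]{zanella2017}
Zanella, G., B\'edard, M., and Kendall, W.~S. (2017).
A Dirichlet form approach to MCMC optimal scaling.
{\em Stochastic Processes and their Applications}, 127:4053--4082.

\end{thebibliography}

\end{document}
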